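# The Finite-Sample Minimax Risk of Kernel Stein Discrepancy Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel Stein discrepancies (KSDs) cannot be estimated at a rate faster than $n^{-1/2}$, and for large $n$ the constant is known to be governed by the Hilbert–Schmidt norm of the Stein covariance operator. We determine the minimax risk at every sample size. For any target, any Stein feature with a first moment, and any likelihood-ratio neighborhood of the target, the risk lies between $\rho/20$ and $\sqrt{11}\,\rho$, where $\rho^2$ is the value of an explicit semidefinite program. The known lower bounds follow, under weaker assumptions. The rate $n^{-1/2}$ is attainable if and only if the Stein kernel is square-integrable; otherwise the rate can be arbitrarily slow. For the Gaussian target and base kernel on $\mathbb R^d$ and $n=e^{\alpha d}$ samples, we compute the exact exponent of the risk and find two sharp thresholds in $\alpha$. Below the first, the sample is asymptotically useless. Below the second, the Hilbert–Schmidt scale is exponentially too large.

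## 1 INTRODUCTION

Model criticism and the assessment of samplers both require a measure of how well data fit a given target distribution. Kernel Stein discrepancies (KSDs; Chwialkowski et al., 2016; Liu et al., 2016; Gorham and Mackey, 2017) provide one: the norm of the mean of a Hilbert space-valued feature that is centered under the target. Since this number is computed from $n$ samples, one would like to know how accurately it can be estimated.

Minimax lower bounds of order $n^{-1/2}$ are available for the maximum mean discrepancy (Tolstikhin et al., 2016) and the Hilbert–Schmidt independence criterion (Kalinke and Szabó, 2024). For KSD, Kalinke et al. (2025) proved $\sqrt n$-consistency under a sub-Gaussian condition. Cribeiro-Ramallo et al. (2026a) proved the lower bound $n^{-1/2}$ by the two-point method, on $\mathbb R^d$ and on general domains, and suggested that the problem may become exponentially harder with the dimension. Their perturbation argument was extended to other discrepancies by Cribeiro-Ramallo et al. (2026b).

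The sharpest result we know of is due to Gogolashvili (2026). For a fixed target on $\mathbb R^d$ whose Stein feature has a trace-class covariance $C$, the minimax risk over a moment class is of order $\sqrt{\|C\|_{\mathrm{HS}}/n}$ for all sufficiently large $n$. This leaves open the risk at a given sample size, which is what matters when $d$ is large. It also leaves open the case where the Stein feature has only the first moment needed to define KSD. Our **contributions** are as follows.

(i) We determine the minimax risk over likelihood-ratio neighborhoods of the target up to universal constants, for every domain, target, Stein kernel, radius and sample size (Theorem 1). The lower bound implies the KSD rates of the three works above.

(ii) We give a necessary and sufficient condition for the rate $n^{-1/2}$. We show that smooth unimodal targets on $\mathbb R$ can have arbitrarily slow minimax rates.

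(iii) For the Gaussian target and base kernel, we find the exact exponent of the risk when $n$ and $d$ grow together (Theorem 2). In particular, exponentially many samples are needed to improve on a constant guess by any fixed factor.

The proofs draw on several known ideas. Mixture lower bounds are classical (Ingster and Suslina, 2003), and Gogolashvili (2026) applied them to KSD along the eigendirections of $C$. Donoho and Nussbaum (1990) treated diagonal quadratic functionals through hyperrectangles. Convex programming has been used to design estimators and to certify their near-optimality (Juditsky and Nemirovski, 2018, 2020; Polyanskiy and Wu, 2019). Gaussian rounding of a semidefinite program, with the rounding error bounded by the program itself, comes from proofs of Grothendieck's inequality (Alon and Naor, 2006; Vershynin, 2018, Section 3.5). Our main step is to show that a smooth rounding gives bounded perturbations that $n$ samples cannot detect, with no logarithmic loss.

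Sections 2–5 fix notation and recall KSD, its estimators and the minimax framework. Section 6 states the results and Section 7 outlines the proofs, which are given in full in the appendices.

## 2 NOTATIONS

Let $P_0$ be a probability measure, the target, on a measurable space $\mathcal X$, and let $\mathbb E_0$ denote its expectation. The measure with $P_0$-density $1+f$ is $(1+f)P_0$. We write $P^n$ for the $n$-fold product of $P$ and $\mathrm{TV}$ for the total variation distance. Hilbert spaces are real and separable, and vector-valued integrals are Bochner integrals. For operators, $\|\cdot\|_{\mathrm{HS}}$ and $\|\cdot\|_{\mathrm{op}}$ are the Hilbert–Schmidt and operator norms, $\preceq$ is the semidefinite order, $A_+$ is the positive part, and $A^-$ is the pseudo-inverse. Recall that $0\preceq A\preceq B$ implies $\|A\|_{\mathrm{HS}}\le\|B\|_{\mathrm{HS}}$.

A *kernel* is a function $G_v(x,y)=\langle v(x),v(y)\rangle$, where $v$ is a measurable map from $\mathcal X$ to a Hilbert space. For functions on $\mathcal X^2$, let $\langle K,G\rangle_{L^2}=\int KG\,\mathrm dP_0^2$ whenever the integral exists, and let $\|K\|_{L^2}\in[0,\infty]$ be the associated norm. If $\mathbb E_0[\|u\|\|v\|]<\infty$, then
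$$\langle G_u,G_v\rangle_{L^2}=\|\mathbb E_0[u\otimes v]\|_{\mathrm{HS}}^2\ge0. \tag{1}$$

## 3 KERNEL STEIN DISCREPANCY

### 3.1 Langevin–Stein KSD on $\mathbb R^d$

Let $P_0$ have a positive $\mathcal C^1$ density $p_0$. Let $k$ be a $\mathcal C^2$ base kernel with reproducing kernel Hilbert space $\mathcal H_k$. The Langevin–Stein feature is $\Psi(x)=\nabla\ln p_0(x)\,k(\cdot,x)+\nabla_xk(\cdot,x)\in\mathcal H_k^d$, and the Stein kernel is $K_0=G_\Psi$. One has $\langle\Psi,h\rangle=\operatorname{div}(p_0h)/p_0$ for $h\in\mathcal H_k^d$, so for $d=1$
$$\int_a^b\Psi\,\mathrm dP_0=p_0(b)k(\cdot,b)-p_0(a)k(\cdot,a). \tag{2}$$
If $k(x,y)=\kappa(x-y)$, then $K_0(x,x)=\kappa(0)\|\nabla\ln p_0(x)\|^2-\Delta\kappa(0)$.

**Assumption 1 (Gaussian setting).** $P_0=\mathcal N(0,I_d)$, and the base kernel is $k_d(x,y)=e^{-\gamma\|x-y\|^2}$ with $\gamma>0$.

In this setting
$$K_0(x,y)=k_d(x,y)\sum_{j=1}^dq(x_j,y_j),\qquad q(a,b)=ab+2\gamma-(2\gamma+4\gamma^2)(a-b)^2. \tag{3}$$

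### 3.2 General KSD

**Assumption 2 (general KSD).** $\Psi$ is a measurable map from $\mathcal X$ to a Hilbert space $\mathcal H$, with $\mathbb E_0\|\Psi\|<\infty$ and $\mathbb E_0\Psi=0$. The Stein kernel is $K_0=G_\Psi$.

This covers the general setting of Cribeiro-Ramallo et al. (2026a, Assumption 2), by taking $\Psi(x)=K_0(\cdot,x)$. It also covers Assumption 1. For $P$ in $\mathcal S_{P_0}=\{P:\mathbb E_P\|\Psi\|<\infty\}$ we abbreviate
$$D(P):=\mathrm{KSD}(P_0,P)=\|\mathbb E_P\Psi\|.$$
If $\mathbb E_0\|\Psi\|^2<\infty$, then $C=\mathbb E_0[\Psi\otimes\Psi]$ satisfies $\|C\|_{\mathrm{HS}}=\|K_0\|_{L^2}$ by (1).

## 4 KSD ESTIMATORS

**V-statistic estimator.** Given $X_{1:n}\sim P^n$, the estimator $\|n^{-1}\sum_i\Psi(X_i)\|$ has mean absolute error at most $\sqrt{\mathbb E_PK_0(X,X)/n}$, by the triangle and Jensen inequalities.

**U-statistic estimators.** For a feature map $\Phi$ and $n\ge2$, let
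$$\hat F_\Phi=\Big(\frac1{n(n-1)}\sum_{i\ne j}\langle\Phi(X_i),\Phi(X_j)\rangle\Big)_+^{1/2}. \tag{4}$$
Gogolashvili (2026) analyzes $\hat F_\Psi$. Our upper bound uses a feature $\Phi$ that keeps only part of $\Psi$, accepting a bias in return for a smaller variance.

## 5 MINIMAX ESTIMATION

The minimax risk over a class $\mathcal P\subseteq\mathcal S_{P_0}$ is
$$R_n(\mathcal P)=\inf_{\hat F_n}\sup_{P\in\mathcal P}\mathbb E_{P^n}\big|\hat F_n-D(P)\big|.$$
We write $R_0(\mathcal P)$ for the risk of the best constant estimator. A lower bound for one target and one class remains valid for larger classes, and after taking a supremum over targets.

Cribeiro-Ramallo et al. (2026a) use $\mathcal P=\mathcal S_{P_0}$. For this class the answer is elementary, and it is usually infinite, in the spirit of Bahadur and Savage (1956).

**Proposition 1 (unrestricted class).** Let Assumption 2 hold and let $\sigma=\sup_x\sqrt{K_0(x,x)}\in[0,\infty]$. Then $\sigma/(16\sqrt n)\le R_n(\mathcal S_{P_0})\le\sigma/\sqrt n$ for all $n\ge1$.

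For instance, $\sigma=\infty$ under Assumption 1, so matching finite bounds require a smaller class. Gogolashvili (2026) uses
$$\mathcal M_A=\Big\{P:\int K_0^2\,\mathrm dP^2\le A\|K_0\|_{L^2}^2\Big\},\qquad A\ge4.$$
We work with the neighborhoods
$$\mathcal P_\varepsilon=\{(1+f)P_0:\ \mathbb E_0f=0,\ |f|\le\varepsilon\},\qquad 0<\varepsilon\le1.$$
They lie in $\mathcal S_{P_0}$ under Assumption 2 alone, and $\mathcal P_\varepsilon\subseteq\mathcal M_A$ whenever $(1+\varepsilon)^2\le A$.

## 6 RESULTS

We begin with general domains, because the results on $\mathbb R^d$ are derived from that case.

### 6.1 General KSD

For real $n,\varepsilon>0$, define
$$\begin{aligned}\mathcal G(n,\varepsilon)&=\big\{\text{kernels }G:\ \textstyle\sup_xG(x,x)\le\varepsilon^2,\ \|G\|_{L^2}\le1/n\big\},\\ \rho_n(\varepsilon)^2&=\sup_{G\in\mathcal G(n,\varepsilon)}\langle K_0,G\rangle_{L^2}.\end{aligned} \tag{5}$$
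By (1), $\rho_n(\varepsilon)\le\varepsilon\,\mathbb E_0\|\Psi\|<\infty$. One may think of $G$ as the covariance of a random perturbation $f$. The first constraint limits the size of $f$, and the second hides it from $n$ samples.

**Theorem 1 (minimax risk of general KSD).** Let Assumption 2 hold. For all integers $n\ge1$ and all $\varepsilon\in(0,1]$,
$$\frac{\rho_n(\varepsilon)}{20}\le R_n(\mathcal P_\varepsilon)\le\sqrt{11}\,\rho_n(\varepsilon), \tag{6}$$
and
$$\inf_{\hat F_n}\sup_{P\in\mathcal P_\varepsilon}P^n\Big(\big|\hat F_n-D(P)\big|\ge\frac{\rho_n(\varepsilon)}{27}\Big)\ge\frac14. \tag{7}$$

The Hilbert–Schmidt scale is the large-sample limit of the program.

**Corollary 1 (the parametric rate).** Let Assumption 2 hold. The quantity $n\rho_n(\varepsilon)^2$ is a nondecreasing function of $n\varepsilon^2$ alone, and it tends to $\|K_0\|_{L^2}\in[0,\infty]$ as $n\varepsilon^2\to\infty$. More precisely, let $E_b=\{x:K_0(x,x)\le b\}$ and $h_b=\|K_0\mathbf 1_{E_b\times E_b}\|_{L^2}$. Then, for $b>0$,
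$$h_b\le n\rho_n(\varepsilon)^2\le\|K_0\|_{L^2}\qquad\text{whenever } n\varepsilon^2h_b\ge b.$$
Hence, for fixed $\varepsilon$, $R_n(\mathcal P_\varepsilon)=\mathcal O(n^{-1/2})$ if and only if $\|K_0\|_{L^2}<\infty$.

**Remark 1.**

(i) Unless $\Psi=0$ holds $P_0$-almost surely, $\rho_1(1)>0$: take $v=\operatorname{sign}\langle h,\Psi\rangle$ for a suitable $h$. Since $\rho_n(1)\ge\rho_1(1)/\sqrt n$, (7) gives Theorems 1 and 2 of Cribeiro-Ramallo et al. (2026a). It does so for each such target and every $n$, without a characteristic kernel, validity of KSD, or a topology.

(ii) If $\|K_0\|_{L^2}<\infty$, we obtain $\liminf_n\sqrt n\,R_n(\mathcal M_A)\ge\|K_0\|_{L^2}^{1/2}/20$ for every $A>1$. This contains Theorem 5 of Gogolashvili (2026), with a numerical constant, an explicit sample-size condition and no trace-class assumption. At smaller sample sizes, we claim only the lower bound $\rho_n(\varepsilon)/20$ for $\mathcal M_A\supseteq\mathcal P_\varepsilon$.

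(iii) For the class $\{P:\mathrm dP/\mathrm dP_0\le B\}$ with $B\ge2$, the same proof places the risk between $\rho_n(1)/20$ and $2B\rho_n(1)$.

(iv) The estimator behind (6) uses integrals under $P_0$. We do not claim that it can be computed efficiently from the score alone.

When the eigenfunctions of $K_0$ are bounded, only the leading $n^2\varepsilon^4$ eigenvalues matter. An example is the uniform target on a torus with a translation-invariant base kernel.

**Corollary 2 (truncated Hilbert–Schmidt norm).** Let Assumption 2 hold. Suppose that $K_0(x,y)=\sum_j\lambda_je_j(x)e_j(y)$ in $L^2$, with $\lambda_1\ge\lambda_2\ge\dots\ge0$, $(e_j)$ orthonormal in $L^2(P_0)$, and $|e_j|\le M$. Let $n\varepsilon^2\ge1$, $m=\lceil n^2\varepsilon^4\rceil$ and $h=(\sum_{j\le m}\lambda_j^2)^{1/2}$. Then
$$\frac h{\sqrt2M^2n}\le\rho_n(\varepsilon)^2\le\frac{2h}n.$$

### 6.2 Langevin–Stein KSD

The condition in Corollary 1 can fail for regular targets, and the loss in rate is then unlimited.

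**Corollary 3 (arbitrarily slow rates).** Let $k$ be a nonzero translation-invariant $\mathcal C^2$ kernel on $\mathbb R$, and let $0<\delta_n\to0$. There is a smooth, positive, symmetric, unimodal density $p_0$ whose Langevin–Stein feature satisfies Assumption 2, and for which $R_n(\mathcal P_\varepsilon)/\delta_n\to\infty$ for every $\varepsilon\in(0,1]$.

We turn to the Gaussian setting, first with a bandwidth adapted to the dimension.

**Corollary 4 (dimension-scaled bandwidth).** Under Assumption 1, for all $n,d\ge1$ and $\varepsilon\in(0,1]$,
$$\frac2\pi(1+4\gamma)^{-(d-1)/2}\le\frac{\rho_n(\varepsilon)^2}{\min\{\varepsilon^2,\sqrt d/n\}}\le1+2\gamma d.$$
Thus $R_n(\mathcal P_\varepsilon)=\Theta(\min\{\varepsilon,d^{1/4}n^{-1/2}\})$, uniformly in $(n,d,\varepsilon)$, if $\gamma=\mathcal O(1/d)$.

For fixed $\gamma$ there are three regimes. To describe them, for $\theta\in[0,1]$ and $r\in(0,1)$ put
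$$z=r^{2/\theta}\quad(z=0\text{ if }\theta=0),\qquad s=\frac{r(1+z)}{2\gamma(1-r^2)(1-z)},$$
and let $r=r(\theta)$ solve
$$\frac{2\gamma(1-r)^2}r+\frac{1-\theta}s=2-\theta. \tag{8}$$
The left-hand side is jointly continuous in $(r,\theta)$ and decreases strictly from $\infty$ to $0$ in $r$. So the solution is unique and continuous in $\theta$. With these values of $r,z,s$, define
$$\Lambda(\theta)=\frac12\ln\frac r{2\gamma}+\frac{1-\theta}2\ln s-\frac\theta2\ln(1-z).$$
Finally, let $I(s)=\frac12(s-1-\ln s)$ and $H(z)=-\ln(1-z)-\frac{z\ln z}{1-z}$, with $H(0)=0$, and set
$$\alpha_0=I\Big(\frac{1+2\gamma}{1+4\gamma}\Big),\qquad \alpha_1=I\Big(\frac{1+4\gamma}{1+8\gamma}\Big)+\frac12H\bigg(\Big(\frac{\sqrt{1+8\gamma}-1}{\sqrt{1+8\gamma}+1}\Big)^2\bigg).$$

**Theorem 2 (minimax risk in high dimension).** Let Assumption 1 hold with $\gamma>0$ and $\varepsilon\in(0,1]$ fixed. Let $d\to\infty$ and $d^{-1}\ln n\to\alpha\in[0,\infty)$. Then
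$$\frac2d\ln R_n(\mathcal P_\varepsilon)\ \longrightarrow\ \ell(\alpha):=\min_{0\le\theta\le1}\{\Lambda(\theta)-\theta\alpha\}. \tag{9}$$
Moreover, $0<\alpha_0<\alpha_1$, and both thresholds are sharp:

(i) $R_n(\mathcal P_\varepsilon)/R_0(\mathcal P_\varepsilon)$ tends to $1$ if $\alpha<\alpha_0$, and to $0$ exponentially in $d$ if $\alpha>\alpha_0$.

(ii) $n\rho_n(\varepsilon)^2/\|C\|_{\mathrm{HS}}$ tends to $1$ if $\alpha>\alpha_1$, and to $0$ exponentially in $d$ if $\alpha<\alpha_1$.

**Remark 2.**

(i) The regimes are listed below. For $\gamma=1$, $\alpha_0\approx0.055$ and $\alpha_1\approx0.447$.

| Sample size | $R_n(\mathcal P_\varepsilon)$, up to a factor $e^{o(d)}$ |
|---|---|
| $\alpha\le\alpha_0$ | $(1+4\gamma)^{-d/4}$ |
| $\alpha_0<\alpha<\alpha_1$ | $e^{d\ell(\alpha)/2}$, exponentially below both other expressions |
| $\alpha\ge\alpha_1$ | $(1+8\gamma)^{-d/8}n^{-1/2}$ |

(ii) Corollary 1 of Cribeiro-Ramallo et al. (2026a) gives a lower bound of order $(1+4\gamma)^{-d/4}n^{-1/2}$. Theorem 2 improves it by an exponential factor for every $\alpha>0$. Their bound decreases with $d$, so it does not by itself show that more samples are needed in high dimension. Part (i) of the theorem does.

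## 7 PROOF SKETCHES

### 7.1 Proof Sketch for Theorem 1

Take a nearly optimal $G_v\in\mathcal G(n,\varepsilon)$ with $v:\mathcal X\to\mathbb R^m$. A Gaussian process with covariance $G_v$ is not bounded by $\varepsilon$, so we pass it through a sine. For $\mathbf z\in\mathbb R^m$, put
$$g_{\mathbf z}=\frac{\langle\mathbf z,v\rangle}{2\varepsilon},\qquad f_{\mathbf z}=\frac\varepsilon2\big(\sin g_{\mathbf z}-\mathbb E_0\sin g_{\mathbf z}\big),\qquad P_{\mathbf z}=(1+f_{\mathbf z})P_0\in\mathcal P_\varepsilon.$$
Let $Z\sim\mathcal N(0,I_m)$ and $\rho=\rho_n(\varepsilon)$. The next two lemmas hold for any $v:\mathcal X\to\mathbb R^m$ with $G_v\in\mathcal G(n,\varepsilon)$.

**Separation.** After rescaling, the covariance of the rounding error $g_Z-\sin g_Z$ is again feasible in (5). It can therefore remove only a fixed fraction of $\rho$.

**Lemma 1 (rounding preserves the discrepancy).** One has $\mathbb E[(4D(P_Z))^2]\le\rho^2$ and
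$$\mathbb E[4D(P_Z)]\ge\sqrt{2/\pi}\,\langle K_0,G_v\rangle_{L^2}^{1/2}-\frac{\sqrt{15}}{24}\rho.$$

**Indistinguishability.** The mixed Hessian of $n\mathbb E_0[f_{\mathbf z}f_{\mathbf z'}]$ has Hilbert–Schmidt norm at most $1/16$ everywhere. This reduces the $\chi^2$-divergence of the mixture to a Gaussian integral.

**Lemma 2 (rounding is undetectable).** Let $A=-A\subseteq\mathbb R^m$ be a Borel set with $\Pr(Z\in A)>0$, and let $\bar P_A=\mathbb E[P_Z^n\mid Z\in A]$. Then $\mathrm{TV}(\bar P_A,P_0^n)\le0.0551/\Pr(Z\in A)$.

**Upper bound.** The dual of (5) splits $\Psi$ into two parts. One changes the KSD by at most $\rho$ on $\mathcal P_\varepsilon$ and is dropped. The other has a kernel of $L^2$-norm at most $n\rho^2$ and is inserted in (4).

### 7.2 Proof Sketch for Theorem 2

Up to a factor $\mathcal O(d)$, one may replace $K_0$ in (5) by a Gaussian kernel. For each $\theta$, this kernel has a weighted Hermite expansion. Equation (8) makes the weight equal to the diagonal of a power of the expansion. Complex interpolation between the two constraints in (5) then bounds the value from above. Restricting the expansion to typical points and typical indices gives a feasible kernel with the same exponent.

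## A PROOFS

### A.1 Proof of Lemma 1

Let $h$ be an odd Lipschitz function with $\mathbb E[h(\sigma N)^2]\le c^2\sigma^2$ for all $\sigma\in[0,1/2]$, where $N\sim\mathcal N(0,1)$. The function $Q(x,y)=\mathbb E[h(g_Z(x))h(g_Z(y))]$ is a kernel. Each $g_Z(x)$ is a centered Gaussian with standard deviation $\|v(x)\|/(2\varepsilon)\le1/2$, and $h(g_Z(x))$ is centered. Theorem C.2 therefore gives
$$|Q(x,y)|\le\frac{c^2}{4\varepsilon^2}|G_v(x,y)|\qquad\text{for all }x,y.$$
Hence $4\varepsilon^2c^{-2}Q\in\mathcal G(n,\varepsilon)$. By Fubini's theorem,
$$\mathbb E\big\|2\varepsilon\,\mathbb E_0[h(g_Z)\Psi]\big\|^2=4\varepsilon^2\langle K_0,Q\rangle_{L^2}\le c^2\rho^2. \tag{A.1}$$
This applies to $h=\sin$ with $c=1$. It applies to $h(t)=t-\sin t$ with $c=\sqrt{15}/24$, because $|h(t)|\le|t|^3/6$ and $\mathbb EN^6=15$.

Since $\mathbb E_0\Psi=0$, we have $4D(P_Z)=\|2\varepsilon\,\mathbb E_0[\sin(g_Z)\Psi]\|$, and (A.1) gives the first claim.

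For the second, $2\varepsilon\,\mathbb E_0[g_Z\Psi]=BZ$ with $B=\mathbb E_0[\Psi\otimes v]$. Let $\sigma_j$ be the singular values of $B$. Rotation invariance and Jensen's inequality give
$$\mathbb E\|BZ\|=\mathbb E\big\|(\sigma_j|Z_j|)_j\big\|\ge\sqrt{2/\pi}\,\|B\|_{\mathrm{HS}}=\sqrt{2/\pi}\,\langle K_0,G_v\rangle_{L^2}^{1/2}.$$
The triangle inequality and (A.1) with $h(t)=t-\sin t$ finish the proof. ∎

### A.2 Proof of Lemma 2

Let $F(\mathbf z,\mathbf z')=n\mathbb E_0[f_{\mathbf z}f_{\mathbf z'}]$. This function is smooth, has bounded derivatives, and is odd in each argument.

**The mixed Hessian.** We have $\nabla_{\mathbf z}f_{\mathbf z}=a_{\mathbf z}/4$, where $a_{\mathbf z}=v\cos g_{\mathbf z}-\mathbb E_0[v\cos g_{\mathbf z}]$. Since $0\preceq\mathbb E_0[a_{\mathbf z}\otimes a_{\mathbf z}]\preceq\mathbb E_0[v\otimes v]$, (1) gives $\|G_{a_{\mathbf z}}\|_{L^2}\le\|G_v\|_{L^2}\le1/n$. The mixed Hessian of $F$ is $M(\mathbf z,\mathbf z')=\frac n{16}\mathbb E_0[a_{\mathbf z}\otimes a_{\mathbf z'}]$. By (1) and the Cauchy–Schwarz inequality,
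$$\|M(\mathbf z,\mathbf z')\|_{\mathrm{HS}}=\frac n{16}\langle G_{a_{\mathbf z}},G_{a_{\mathbf z'}}\rangle_{L^2}^{1/2}\le\frac1{16}.$$

**The exponential moment.** Let $Z,Z',Y,Y'$ be independent $\mathcal N(0,I_m)$ vectors. Then
$$\begin{aligned}\mathbb Ee^{F(Z,Z')}&\overset{(a)}\le\mathbb E\exp\Big(\frac\pi2\langle\nabla_{\mathbf z}F(Z,Z'),Y\rangle\Big)\overset{(b)}\le\mathbb E\exp\Big(\frac{\pi^2}4Y^\top M(Z,Z')Y'\Big)\\&\overset{(c)}\le\Big(1-\frac{\pi^4}{64^2}\Big)^{-1/2}\le1.01211.\end{aligned}$$
In (a) we apply Theorem C.1 in $Z$ with $Z'$ fixed. In (b) we apply it in $Z'$ with $(Z,Y)$ fixed. Both times the function is odd and so has mean zero. In (c) we condition on $(Z,Z')$ and use the following fact: a matrix $B$ with singular values $\sigma_j$ and $\|B\|_{\mathrm{HS}}<1$ satisfies
$$\mathbb Ee^{Y^\top BY'}=\prod_j(1-\sigma_j^2)^{-1/2}\le(1-\|B\|_{\mathrm{HS}}^2)^{-1/2}.$$

**The divergence.** Let $p=\Pr(Z\in A)$ and $F=F(Z,Z')$. Expanding the square of the mixture density gives
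$$\begin{aligned}p^2\chi^2(\bar P_A\|P_0^n)&=\mathbb E\big[\mathbf 1_A(Z)\mathbf 1_A(Z')\big((1+F/n)^n-1\big)\big]\\&\overset{(a)}\le\mathbb E\big[\mathbf 1_A(Z)\mathbf 1_A(Z')(\cosh F-1)\big]\overset{(b)}\le\mathbb Ee^F-1\le0.01211.\end{aligned}$$
Step (a) uses $0\le1+F/n\le e^{F/n}$ and the symmetry $Z\mapsto-Z$. Step (b) uses $\cosh\ge1$ and the same symmetry. The claim follows from $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. ∎

### A.3 Proof of Theorem 1

Write $\rho=\rho_n(\varepsilon)$.

**Choice of the prior.** For the lower bounds we may assume $\rho>0$. Represent a feasible kernel as $G_v$ with $v=(v_j)_j$ taking values in $\ell^2$. By (1), truncating $v$ to finitely many coordinates preserves both constraints, and $\langle K_0,G_v\rangle_{L^2}=\sum_j\|\mathbb E_0[v_j\Psi]\|^2$. So we can choose a feasible $v:\mathcal X\to\mathbb R^m$ with $\langle K_0,G_v\rangle_{L^2}^{1/2}\ge0.999\rho$. By Lemma 1, $W=4D(P_Z)/\rho$ satisfies
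$$\mathbb EW\ge0.6357,\qquad\mathbb EW^2\le1. \tag{A.2}$$

**Lower bound in (6).** Let $\delta=0.0551$, and let $\hat F$ be an estimator with maximal risk $R$ on $\mathcal P_\varepsilon$. Draw $Z$ and then $X_{1:n}\sim P_Z^n$. Lemma 2 with $A=\mathbb R^m$ gives, for every $t\ge0$,
$$P_0^n(\hat F\ge t)+\Pr\big(\hat F<t\le D(P_Z)\big)\ge\big(\Pr(D(P_Z)\ge t)-\delta\big)_+.$$
The left-hand side integrates over $t\ge0$ to at most $2R$. If $W^*$ is the decreasing rearrangement of $W$ on $[0,1]$, then
$$\int_0^\infty\min\{\Pr(W\ge t),\delta\}\,\mathrm dt=\int_0^\delta W^*\le\sqrt{\delta\,\mathbb EW^2}\le0.2348.$$
Hence $2R\ge\frac\rho4(0.6357-0.2348)\ge\rho/10$.

**Proof of (7).** The set $A=\{\mathbf z:4D(P_{\mathbf z})\ge0.3\rho\}$ is symmetric. The Cauchy–Schwarz inequality and (A.2) give $\mathbb EW\le0.3+\Pr(Z\in A)^{1/2}$, so $\Pr(Z\in A)\ge0.112$. Lemma 2 yields $\mathrm{TV}(\bar P_A,P_0^n)\le1/2$.

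For $\mathbf z\in A$ we have $D(P_{\mathbf z})\ge2\rho/27$. Therefore
$$P_0^n\Big(|\hat F|\ge\frac\rho{27}\Big)+\sup_{\mathbf z\in A}P_{\mathbf z}^n\Big(|\hat F-D(P_{\mathbf z})|\ge\frac\rho{27}\Big)\ge P_0^n\Big(|\hat F|\ge\frac\rho{27}\Big)+\bar P_A\Big(|\hat F|<\frac\rho{27}\Big)\ge\frac12.$$

**Upper bound: discretization.** If $n=1$, then $G_f\in\mathcal G(1,\varepsilon)$ whenever $|f|\le\varepsilon$. Thus
$$\sup_{P\in\mathcal P_\varepsilon}D(P)\le\rho_1(\varepsilon), \tag{A.3}$$
and the estimator $0$ suffices.

Let $n\ge2$ and $\eta>0$. Simple functions are dense in the Bochner space $L^1$, and conditional expectation is a contraction on it. So there is a partition $A_1,\dots,A_N$ of $\mathcal X$, with $p_i=P_0(A_i)>0$, such that $\mathbb E_0\|\Psi-\tilde\Psi\|\le\eta$, where $\tilde\Psi$ equals $\Psi_i=\mathbb E_0[\Psi\mid A_i]$ on $A_i$.

Define $S:\mathbb R^N\to\mathcal H$ on the standard basis by $S\mathbf e_i=\sqrt{p_i}\Psi_i$, and let $T=S^*S$. Consider
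$$\max\big\{\operatorname{tr}(T\Gamma):\ \Gamma\succeq0,\ \|\Gamma\|_{\mathrm{HS}}\le1/n,\ \Gamma_{ii}\le\varepsilon^2p_i\text{ for all }i\big\}.$$
For feasible $\Gamma$, the kernel equal to $\Gamma_{ij}/\sqrt{p_ip_j}$ on $A_i\times A_j$ lies in $\mathcal G(n,\varepsilon)$ and has objective value $\operatorname{tr}(T\Gamma)$. So the maximum is at most $\rho^2$.

**Upper bound: duality.** The diagonal constraints hold strictly at $\Gamma=0$. Lagrange duality for these constraints gives a diagonal matrix $L_1=\operatorname{diag}(w)\succeq0$ such that, with $L_2=(T-L_1)_+$,
$$\underbrace{\varepsilon^2\sum_ip_iw_i}_{=:b_1}+\underbrace{\|L_2\|_{\mathrm{HS}}/n}_{=:b_2}\le\rho^2.$$
Put $L=L_1+L_2\succeq T$ and $S_j=SL^-L_j$ for $j=1,2$. Since $\ker L\subseteq\ker S$, we have $S_1+S_2=S$. Moreover,
$$S_j^*S_j=L_jL^-TL^-L_j\preceq L_jL^-L_j\preceq L_j,$$
where the last step uses $0\preceq L_j\preceq L$.

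**Upper bound: the estimator.** Let $\tilde\Phi=S_2\mathbf e_i/\sqrt{p_i}$ on $A_i$, and let $\Phi=\tilde\Phi-\mathbb E_0\tilde\Phi$. Take $P=(1+f)P_0\in\mathcal P_\varepsilon$ and put $a_i=\mathbb E_0[f\mathbf 1_{A_i}]/\sqrt{p_i}$, so that $a_i^2\le\varepsilon^2p_i$. Then $\mathbb E_P\Psi=\mathbb E_0[f\Psi]$, $\mathbb E_0[f\tilde\Psi]=Sa$ and $\mathbb E_P\Phi=S_2a$. Consequently,
$$\big|D(P)-\|\mathbb E_P\Phi\|\big|\le\eta+\|S_1a\|\le\eta+\sqrt{b_1}.$$
Also $\operatorname{Cov}_P(\Phi)\preceq\mathbb E_P[\tilde\Phi\otimes\tilde\Phi]\preceq2S_2S_2^*$, so $\|\operatorname{Cov}_P(\Phi)\|_{\mathrm{HS}}\le2nb_2$. By Lemma B.1, the risk of $\hat F_\Phi$ is at most
$$\eta+\sqrt{b_1}+\sqrt{10b_2}\le\eta+\sqrt{11}\,\rho.$$
Letting $\eta\to0$ proves (6).

For Remark 1(iii), use the estimator built for $\varepsilon=1$. Now $|f|\le B-1$, and the bound becomes $(B-1)\sqrt{b_1}+\sqrt{5Bb_2}\le2B\rho_n(1)$. ∎

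### A.4 Proofs of Proposition 1 and Corollaries 1–4

**Proposition 1.** The V-statistic gives the upper bound. For the lower bound, fix $x$ and let $Q_t=(1-t)P_0+t\delta_x$, so that $D(Q_t)=t\sqrt{K_0(x,x)}$. Take $t=\frac12+\frac1{4\sqrt n}$. Data processing from Bernoulli laws gives $\mathrm{KL}(Q_t\|Q_{1/2})\le4(t-\frac12)^2=\frac1{4n}$. By Pinsker's inequality, $\mathrm{TV}(Q_t^n,Q_{1/2}^n)\le1/2$. Apply Theorem C.5 and take the supremum over $x$. ∎

**Corollary 1.** The identity $n\,\mathcal G(n,\varepsilon)=\mathcal G(1,\varepsilon\sqrt n)$ gives the dependence on $n\varepsilon^2$ and the monotonicity. The Cauchy–Schwarz inequality gives the upper bound. If $n\varepsilon^2h_b\ge b$, the kernel $K_0\mathbf 1_{E_b\times E_b}/(nh_b)$ is feasible and has value $h_b/n$. Finally, $h_b\uparrow\|K_0\|_{L^2}$ as $b\to\infty$, and Theorem 1 gives the last assertion. ∎

**Corollary 2.** For feasible $G_v$, let $c_j=\|\mathbb E_0[e_jv]\|^2=\langle G_v,G_{e_j}\rangle_{L^2}$. Bessel's inequality gives $\sum_jc_j\le\varepsilon^2$ and $\sum_jc_j^2\le n^{-2}$. As $\lambda_j\le h/\sqrt m$ for $j>m$,
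$$\langle K_0,G_v\rangle_{L^2}=\sum_j\lambda_jc_j\le\frac hn+\frac{\varepsilon^2h}{\sqrt m}\le\frac{2h}n.$$
Conversely, for $h>0$ take $G=(\sqrt2M^2nh)^{-1}\sum_{j\le m}\lambda_jG_{e_j}$. Then $G(x,x)\le\sqrt{m/2}/n\le\varepsilon^2$, and $\|G\|_{L^2}\le1/n$ because $M\ge1$. Its value is $h/(\sqrt2M^2n)$. ∎

**Corollary 3.** Choose integers $2\le N_1<N_2<\cdots$ such that $\delta_n\le4^{-j-1}$ for all $n>N_j$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
$$p_0(x)=c\sum_{j\ge1}2^{-j}\chi\big(N_j(|x|-j)\big),$$
where $c\in(0,1)$ is the normalizing constant. On any bounded set, all but finitely many terms are constant. So $p_0$ is smooth, positive, nonincreasing in $|x|$, and at most $1$. Since $\int|p_0'|=2c$, we have $\mathbb E_0\|\Psi\|<\infty$, and (2) gives $\mathbb E_0\Psi=0$.

Let $N_{j-1}<n\le N_j$ and $E=[j,j+1/N_j]$. Then $P_0(E)\le1/n$, so $v=\varepsilon\mathbf 1_E$ is feasible. The density drops by $c2^{-j}$ across $E$. By (2) and the reverse triangle inequality,
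$$\rho_n(\varepsilon)\ge\varepsilon c\sqrt{\kappa(0)}\,2^{-j}\ge\varepsilon c\sqrt{\kappa(0)}\,2^j\delta_n.$$
Theorem 1 completes the proof. ∎

**Corollary 4.** Let $c^2=\min\{\varepsilon^2,\sqrt d/n\}$ and $v(x)=c\,d^{-1/2}(\operatorname{sign}x_j)_{j\le d}$. Then $\|G_v\|_{L^2}=c^2/\sqrt d$, so $v$ is feasible. Expand $K_0=\sum_jK^{(j)}$ as in Lemma B.2. By (1), we may keep only the pairing of $K^{(j)}$ with the $j$-th coordinate of $v$. Then (B.1) with $G'=1$ gives
$$\rho_n(\varepsilon)^2\ge\frac2\pi c^2\langle k_{d-1},1\rangle_{L^2}=\frac2\pi c^2(1+4\gamma)^{-(d-1)/2}.$$

For the upper bound, let $h\in\mathcal H_k^d$ have unit norm. The reproducing property gives $\|h(x)\|^2\le1$ and $\sum_{i,j}(\partial_ih_j(x))^2\le2\gamma d$. Gaussian integration by parts yields
$$\mathbb E_0\langle\Psi,h\rangle^2=\mathbb E_0\|h(X)\|^2+\mathbb E_0\sum_{i,j}\partial_ih_j\,\partial_jh_i\le1+2\gamma d.$$
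So $\|C\|_{\mathrm{op}}\le1+2\gamma d$, and $\|C\|_{\mathrm{HS}}^2\le\|C\|_{\mathrm{op}}\operatorname{tr}C\le(1+2\gamma d)^2d$ because $\operatorname{tr}C=(1+2\gamma)d$. For feasible $v$, we have $\sum_j\|\mathbb E_0[v_j\Psi]\|^2\le\varepsilon^2\|C\|_{\mathrm{op}}$. Together with Corollary 1, this gives $\rho_n(\varepsilon)^2\le\min\{\varepsilon^2\|C\|_{\mathrm{op}},\|C\|_{\mathrm{HS}}/n\}$. ∎

### A.5 Proof of Theorem 2

Let $V(K,t)=\sup_{G\in\mathcal G(t,1)}\langle K,G\rangle_{L^2}$, computed under the standard Gaussian measure of the appropriate dimension. Then $\rho_n(\varepsilon)^2=\varepsilon^2V(K_0,n\varepsilon^2)$. By Theorem 1 and Lemma B.2, (9) follows once we show
$$d^{-1}\ln V(k_d,t)\to\ell(\alpha)\qquad\text{whenever }t=e^{\alpha d+o(d)}. \tag{A.4}$$

Put $a(\theta)=I(s)+H(z)/2$, with $s,z$ as in (8). The functions $a$ and $\Lambda$ are continuous on $[0,1]$. Solving (8) at the endpoints gives
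$$\begin{aligned}\theta=0:&\quad r=\tfrac{2\gamma}{1+2\gamma},\quad s=s_0:=\tfrac{1+2\gamma}{1+4\gamma},\quad\Lambda(0)=-\tfrac12\ln(1+4\gamma),\quad a(0)=\alpha_0,\\ \theta=1:&\quad r=\tfrac{\sqrt{1+8\gamma}-1}{\sqrt{1+8\gamma}+1},\quad s=\tfrac{1+4\gamma}{1+8\gamma},\quad\Lambda(1)=-\tfrac14\ln(1+8\gamma),\quad a(1)=\alpha_1.\end{aligned}$$

Fix $\theta\in(0,1]$ and take $w,\nu_J,e_J$ from Lemma B.3. That lemma exhibits a feature map of $k_d$. So (1) gives, for bounded $v$,
$$\langle k_d,G_v\rangle_{L^2}=e^{d\Lambda(\theta)}\sum_J\nu_J^{\theta/2}\big\|\mathbb E_0[w^{(1-\theta)/2}e_Jv]\big\|^2. \tag{A.5}$$

**Upper bound on $V$.** We use the three-lines argument of interpolation theory (Stein, 1956). Let $G_v\in\mathcal G(t,1)$ and let $\mathcal F$ be a finite set of indices. For $0\le\operatorname{Re}\zeta\le1$, define
$$h(\zeta)=\sum_{J\in\mathcal F}\nu_J^{\zeta/2}\int G_v(x,y)\big(w(x)w(y)\big)^{(1-\zeta)/2}e_J(x)e_J(y)\,\mathrm dP_0^2(x,y).$$
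Since $|w^{(1-\zeta)/2}|\le1+w^{1/2}\in L^2(P_0)$, the function $h$ is bounded and continuous on the strip and analytic inside it.

If $\operatorname{Re}\zeta=0$, Bessel's inequality in the complexified space gives
$$|h(\zeta)|\le\sum_J\big\|\mathbb E_0[w^{(1-\zeta)/2}e_Jv]\big\|^2\le\mathbb E_0[w\|v\|^2]\le1.$$
If $\operatorname{Re}\zeta=1$, the powers of $w$ have modulus one. The Cauchy–Schwarz and Bessel inequalities then give $|h(\zeta)|\le(\sum_J\nu_J)^{1/2}\|G_v\|_{L^2}\le1/t$.

By Theorem C.4, $h(\theta)\le t^{-\theta}$. Letting $\mathcal F$ exhaust all indices in (A.5), we obtain
$$V(k_d,t)\le e^{d\Lambda(\theta)}t^{-\theta}. \tag{A.6}$$
By continuity, this also holds at $\theta=0$.

**Lower bound on $V$.** Define the typical sets
$$\mathcal J=\{J:|\ln\nu_J+dH(z)|\le d^{2/3}\},\qquad E=\{x:|\ln w(x)-dI(s)|\le d^{2/3}\}.$$
Under $\nu$, the variable $-\ln\nu_J$ is a sum of $d$ i.i.d. terms with mean $H(z)$ and finite variance. Under $wP_0=\mathcal N(0,sI_d)$, the same holds for $\ln w$ with mean $I(s)$. Chebyshev's inequality gives $\nu(\mathcal J)\to1$ and $\mathbb E_0[w\mathbf 1_E]\to1$. Let
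$$u=\mathbf 1_E\,w^{-(1-\theta)/2}\big(\nu_J^{1/2-\theta/4}e_J\big)_{J\in\mathcal J}.$$
Using $\sum_J\nu_Je_J^2=w$ in the first line and orthonormality in the second,
$$\begin{aligned}\sup_x\|u(x)\|^2&\le\sup_Ew^\theta\cdot\max_{\mathcal J}\nu_J^{-\theta/2}\le e^{\theta a(\theta)d+o(d)},\\ \|G_u\|_{L^2}&\le\sup_Ew^{\theta-1}\cdot\max_{\mathcal J}\nu_J^{(1-\theta)/2}\le e^{-(1-\theta)a(\theta)d+o(d)}.\end{aligned} \tag{A.7}$$
In the $J$-th term of (A.5), keep only the $J$-th coordinate of $u$. The Cauchy–Schwarz inequality then gives
$$e^{-d\Lambda(\theta)}\langle k_d,G_u\rangle_{L^2}\ge\sum_{J\in\mathcal J}\nu_J\big(\mathbb E_0[\mathbf 1_Ee_J^2]\big)^2\ge\Big(\sum_{J\in\mathcal J}\nu_J\mathbb E_0[\mathbf 1_Ee_J^2]\Big)^2\ge1-o(1), \tag{A.8}$$
because the last sum is at least $\mathbb E_0[w\mathbf 1_E]-\nu(\mathcal J^c)$.

By (A.7), multiplying $G_u$ by a factor $\exp\{-d[\theta a(\theta)+(\alpha-a(\theta))_+]-o(d)\}$ places it in $\mathcal G(t,1)$. Therefore
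$$\liminf_dd^{-1}\ln V(k_d,t)\ge\Lambda(\theta)-\theta a(\theta)-(\alpha-a(\theta))_+. \tag{A.9}$$
This too extends to $\theta=0$ by continuity.

Choose $\theta=0$ if $\alpha\le\alpha_0$, and $\theta=1$ if $\alpha\ge\alpha_1$. Otherwise choose $\theta$ with $a(\theta)=\alpha$, which exists by the intermediate value theorem. In each case the right-hand side of (A.9) equals $\Lambda(\theta)-\theta\alpha\ge\ell(\alpha)$. With (A.6), this proves (A.4) and (9). It also shows that $\ell(\alpha)=\Lambda(0)$ for $\alpha\le\alpha_0$, and $\ell(\alpha)=\Lambda(1)-\alpha$ for $\alpha\ge\alpha_1$.

**Location of the thresholds.** Comparing (A.6) and (A.9) at $\alpha=a(\theta)$ gives
$$\Lambda(\theta')\ge\Lambda(\theta)+a(\theta)(\theta'-\theta)\qquad\text{for all }\theta,\theta'\in[0,1]. \tag{A.10}$$
If $\alpha>\alpha_0$, take $\theta>0$ with $a(\theta)<\alpha$, and $\theta'=0$. If $\alpha<\alpha_1$, take $\theta<1$ with $a(\theta)>\alpha$, and $\theta'=1$. These choices give
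$$\ell(\alpha)<\Lambda(0)\ \text{ for }\alpha>\alpha_0,\qquad\ell(\alpha)<\Lambda(1)-\alpha\ \text{ for }\alpha<\alpha_1. \tag{A.11}$$
With $y=4\gamma/(1+4\gamma)\in(0,1)$, and (A.10) in the last step,
$$0<\alpha_0=I(1-y/2)\le y^2/8<-\tfrac14\ln(1-y^2)=\Lambda(1)-\Lambda(0)\le\alpha_1.$$
Inequality (A.10) also gives $\Lambda(\theta)\ge\Lambda(0)+\theta\alpha_0$. Hence $\ell(\alpha)>\Lambda(0)-\alpha$ for all $\alpha>0$, as stated in Remark 2(ii).

**Part (i).** Let $D^*=\sup_{P\in\mathcal P_\varepsilon}D(P)$, so that $R_n(\mathcal P_\varepsilon)\le R_0(\mathcal P_\varepsilon)=D^*/2$. By (A.3) and Theorem 1, $\rho_1(\varepsilon)/10\le D^*\le\rho_1(\varepsilon)$. Thus (9) with $n=1$ gives $(D^*)^2=e^{d\Lambda(0)+o(d)}$. The case $\alpha>\alpha_0$ now follows from (9) and (A.11).

Let $\alpha<\alpha_0$. Choose $s'\in(s_0,1)$ with $I(s')>\alpha$, and let $B=\{x:\|x\|^2\le s'd\}$. The Chernoff bound $P_0(B)\le e^{-dI(s')}$ shows that $nP_0(B)\to0$.

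Take $P=(1+f)P_0\in\mathcal P_\varepsilon$ with $D(P)=(1-o(1))D^*$. Let $\tilde f=f$ on $B$ and $\tilde f=-\mathbb E_0[f\mathbf 1_B]/P_0(B^c)$ on $B^c$. For large $d$, the law $\tilde P=(1+\tilde f)P_0$ lies in $\mathcal P_\varepsilon$, and $\mathrm{TV}(\tilde P^n,P_0^n)\le nP_0(B)\to0$. Furthermore,
$$|D(P)-D(\tilde P)|^2\le\|\mathbb E_0[(f-\tilde f)\Psi]\|^2\le4\int\mathbf 1_{B^c}(x)|K_0(x,y)|\,\mathrm dP_0^2(x,y).$$
Under the probability measure $e^{-d\Lambda(0)}k_dP_0^2$, the pairs $(x_j,y_j)$ are i.i.d. Gaussian and $x\sim\mathcal N(0,s_0I_d)$. By (3), the Cauchy–Schwarz inequality and the Chernoff bound, the last integral is at most
$$e^{d\Lambda(0)}\,\mathcal O(d)\,e^{-dI(s'/s_0)/2}=o\big((D^*)^2\big).$$
So $D(\tilde P)=(1-o(1))D^*$. Theorem C.5 applied to $P_0$ and $\tilde P$ gives $R_n(\mathcal P_\varepsilon)\ge(1-o(1))D^*/2$.

**Part (ii).** We have $\|k_d\|_{L^2}=e^{d\Lambda(1)}$. Under the probability measure proportional to $k_d^2P_0^2$, the pairs $(x_j,y_j)$ are i.i.d., with $x_j+y_j\sim\mathcal N(0,2)$ and $x_j-y_j\sim\mathcal N(0,2/(1+8\gamma))$. So $q(x_j,y_j)$ has finite variance and mean $\bar q=2\gamma(1+4\gamma)/(1+8\gamma)>0$. By (3),
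$$\|K_0-d\bar qk_d\|_{L^2}=\mathcal O(\sqrt d)\,e^{d\Lambda(1)},\qquad\|C\|_{\mathrm{HS}}=(1+o(1))\,d\bar q\,e^{d\Lambda(1)}. \tag{A.12}$$
The case $\alpha<\alpha_1$ follows from Theorem 1, (9), (A.11) and (A.12).

Let $\alpha>\alpha_1$, and take the map $u$ built for $\theta=1$. The middle expression in the second line of (A.7) then equals $1$, so $\|G_u\|_{L^2}\le1$. The first line gives $\sup_x\|u(x)\|^2\le n\varepsilon^2$ for large $d$. Hence $G_u/n\in\mathcal G(n,\varepsilon)$. By Corollary 1, (A.8) and (A.12),
$$\|C\|_{\mathrm{HS}}\ge n\rho_n(\varepsilon)^2\ge\langle K_0,G_u\rangle_{L^2}\ge(1-o(1))\|C\|_{\mathrm{HS}}.\qquad∎$$

## B AUXILIARY RESULTS

The first lemma is the U-statistic bound of Gogolashvili (2026, Theorem 2 and Corollary 6), stated with the centered covariance and an explicit constant.

**Lemma B.1 (square-root U-statistic).** If $n\ge2$ and $\mathbb E_P\|\Phi\|^2<\infty$, then
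$$\mathbb E_{P^n}\big(\hat F_\Phi-\|\mathbb E_P\Phi\|\big)^2\le5\|\operatorname{Cov}_P(\Phi)\|_{\mathrm{HS}}/n.$$

*Proof.* Let $\mu=\mathbb E_P\Phi$, $\Sigma=\operatorname{Cov}_P(\Phi)$ and $h=\|\Sigma\|_{\mathrm{HS}}/n$. Let $U$ be the U-statistic in (4). Its linear and degenerate parts are orthogonal, so
$$\mathbb E(U-\|\mu\|^2)^2=\frac{4\langle\mu,\Sigma\mu\rangle}n+\frac{2\|\Sigma\|_{\mathrm{HS}}^2}{n(n-1)}\le4\|\mu\|^2h+4h^2.$$
If $\|\mu\|^2\le4h$, the inequality $(\sqrt{U_+}-\|\mu\|)^2\le|U-\|\mu\|^2|$ bounds the mean squared error by $\sqrt{20}\,h$. Otherwise, $|\sqrt{U_+}-\|\mu\||\le|U-\|\mu\|^2|/\|\mu\|$ bounds it by $5h$. ∎

**Lemma B.2 (removing the Stein operator).** Under Assumption 1, for $d\ge2$ and $t>0$, the value $V$ of Appendix A.5 satisfies
$$\frac2\pi V(k_{d-1},t)\le V(K_0,t)\le(1+2\gamma)\,d\,V(k_{d-1},t).$$

*Proof.* Let $\xi$ be the Stein feature for $d=1$, and let $x_{-j}$ be $x$ without its $j$-th coordinate. By (3), $K_0=\sum_jK^{(j)}$, where each
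$$K^{(j)}(x,y)=G_\xi(x_j,y_j)\,k_{d-1}(x_{-j},y_{-j})$$
is a kernel. For $N\sim\mathcal N(0,1)$, (2) gives $\|\mathbb E[\operatorname{sign}(N)\xi(N)]\|^2=2/\pi$. So if $G(x,y)=\operatorname{sign}(x_j)\operatorname{sign}(y_j)G'(x_{-j},y_{-j})$, then
$$\langle K^{(j)},G\rangle_{L^2}=\frac2\pi\langle k_{d-1},G'\rangle_{L^2}. \tag{B.1}$$
The kernel $G$ is feasible whenever $G'$ is, and the other $K^{(i)}$ contribute nonnegative terms by (1). This proves the first inequality.

For the second, let $G_v\in\mathcal G(t,1)$ and $c=\mathbb E\|\xi(N)\|^2=1+2\gamma$. Integrate out the $j$-th coordinate by setting $v'(x_{-j})=c^{-1/2}\mathbb E[\xi(N)\otimes v(N,x_{-j})]$. The Cauchy–Schwarz inequality gives $\|v'\|\le1$ and
$$\|G_{v'}\|_{L^2}\le c^{-1}\|G_\xi\|_{L^2}\|G_v\|_{L^2}\le1/t.$$
Hence $\langle K^{(j)},G_v\rangle_{L^2}=c\langle k_{d-1},G_{v'}\rangle_{L^2}\le c\,V(k_{d-1},t)$. Sum over $j$. ∎

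For $\theta=1$, the next lemma is the usual eigenexpansion of the Gaussian kernel (Rasmussen and Williams, 2006, Section 4.3.1).

**Lemma B.3 (weighted Hermite expansion).** Let Assumption 1 hold, let $\theta\in(0,1]$, and let $r,z,s$ be as in (8). Let $w$ be the density of $\mathcal N(0,sI_d)$ with respect to $P_0$. For $J\in\mathbb N_0^d$, let $\nu_J=\prod_{i=1}^d(1-z)z^{J_i}$. There is an orthonormal system $(e_J)$ in $L^2(P_0)$ such that, pointwise,
$$\sum_J\nu_Je_J^2=w,\qquad k_d(x,y)=e^{d\Lambda(\theta)}\big(w(x)w(y)\big)^{(1-\theta)/2}\sum_J\nu_J^{\theta/2}e_J(x)e_J(y).$$

*Proof.* Both identities tensorize, so let $d=1$. Take $(\psi_j)$ from Theorem C.3 with $c=\gamma(1-r^2)/r$, and put $e_j=\psi_j/\sqrt{p_0}$.

Theorem C.3 with parameter $z$ and $x=y$ shows that $\sum_j(1-z)z^j\psi_j^2$ is the centered Gaussian density with variance $\frac{1+z}{2c(1-z)}=s$. This is the first identity.

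With parameter $r$ and $\beta=2\gamma(1-r)^2/r$, the same theorem gives
$$\sum_jr^je_j(x)e_j(y)=\sqrt{2\gamma/r}\;e^{(1-\beta)(x^2+y^2)/4}\,k_1(x,y).$$
Equation (8) says that $(1-\theta)(1/s-1)=1-\beta$. Hence
$$\big(w(x)w(y)\big)^{(1-\theta)/2}=s^{-(1-\theta)/2}e^{-(1-\beta)(x^2+y^2)/4}.$$
Multiply the last two displays and use $\nu_j^{\theta/2}=(1-z)^{\theta/2}r^j$. ∎

## C EXTERNAL STATEMENTS

**Theorem C.1 (Maurey–Pisier; Pisier, 1986, Theorem 2.2).** Let $F:\mathbb R^m\to\mathbb R$ be $\mathcal C^1$ with bounded gradient, and let $Z,Y$ be independent $\mathcal N(0,I_m)$ vectors. For every convex $\varphi:\mathbb R\to\mathbb R$,
$$\mathbb E\varphi\big(F(Z)-\mathbb EF(Z)\big)\le\mathbb E\varphi\big(\tfrac\pi2\langle\nabla F(Z),Y\rangle\big).$$

**Theorem C.2 (Gebelein, 1941).** Let $(N,N')$ be jointly Gaussian with correlation $\varrho$. If $h_1(N)$ and $h_2(N')$ are centered and square-integrable, then
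$$|\mathbb E[h_1(N)h_2(N')]|\le|\varrho|\,\big(\mathbb E[h_1(N)^2]\,\mathbb E[h_2(N')^2]\big)^{1/2}.$$

**Theorem C.3 (Mehler's formula; Thangavelu, 1993, Lemma 1.1.1).** For $c>0$, let $\psi_j(x)=c^{1/4}h_j(\sqrt c\,x)$, where $h_j$ are the orthonormal Hermite functions in $L^2(\mathbb R)$. For $0<r<1$,
$$\sum_{j\ge0}r^j\psi_j(x)\psi_j(y)=\sqrt{\frac c{\pi(1-r^2)}}\exp\Big(-\frac{c(1-r)}{2(1+r)}(x^2+y^2)-\frac{cr}{1-r^2}(x-y)^2\Big).$$

**Theorem C.4 (three lines; Rudin, 1987, Theorem 12.8).** Let $h$ be bounded and continuous on $\{0\le\operatorname{Re}\zeta\le1\}$ and analytic inside. If $|h|\le M_j$ on $\{\operatorname{Re}\zeta=j\}$ for $j=0,1$, then $|h(\theta)|\le M_0^{1-\theta}M_1^\theta$ for $\theta\in[0,1]$.

**Theorem C.5 (Le Cam's two-point bound; see Yu, 1997).** For $P,Q\in\mathcal P$,
$$R_n(\mathcal P)\ge\tfrac12|D(P)-D(Q)|\big(1-\mathrm{TV}(P^n,Q^n)\big).$$

## References

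Alon, N. and Naor, A. (2006). Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35:787–803.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122.

Chwialkowski, K., Strathmann, H., and Gretton, A. (2016). A kernel test of goodness of fit. *ICML*.

Cribeiro-Ramallo, J., Aich, A., Kalinke, F., Aich, A. B., and Szabó, Z. (2026a). The minimax lower bound of kernel Stein discrepancy estimation. *AISTATS*; arXiv:2510.15058.

Cribeiro-Ramallo, J., Kalinke, F., and Szabó, Z. (2026b). Minimax lower bounds of kernel discrepancy estimation: MMD, HSIC, KSD. arXiv:2607.24235.

Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *Journal of Complexity*, 6:290–323.

Gebelein, H. (1941). Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM*, 21:364–379.

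Gogolashvili, D. (2026). Minimax estimation of kernel Stein discrepancy: Trace versus Hilbert–Schmidt scales. arXiv:2607.03367.

Gorham, J. and Mackey, L. (2017). Measuring sample quality with kernels. *ICML*.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Annals of Statistics*, 46:1603–1629.

Juditsky, A. and Nemirovski, A. (2020). Estimating linear and quadratic forms via indirect observations. *Bernoulli*, 26:2639–2669.

Kalinke, F. and Szabó, Z. (2024). The minimax rate of HSIC estimation for translation-invariant kernels. *NeurIPS*.

Kalinke, F., Szabó, Z., and Sriperumbudur, B. K. (2025). Nyström kernel Stein discrepancy. *AISTATS*.

Liu, Q., Lee, J., and Jordan, M. (2016). A kernelized Stein discrepancy for goodness-of-fit tests. *ICML*.

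Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 167–241. Springer.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Rasmussen, C. E. and Williams, C. K. I. (2006). *Gaussian Processes for Machine Learning*. MIT Press.

Rudin, W. (1987). *Real and Complex Analysis*, 3rd edition. McGraw-Hill.

Stein, E. M. (1956). Interpolation of linear operators. *Transactions of the American Mathematical Society*, 83:482–492.

Thangavelu, S. (1993). *Lectures on Hermite and Laguerre Expansions*. Princeton University Press.

Tolstikhin, I., Sriperumbudur, B. K., and Schölkopf, B. (2016). Minimax estimation of maximum mean discrepancy with radial kernels. *NeurIPS*.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

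Yu, B. (1997). Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 423–435. Springer.
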